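# Infinitely many phase transitions for the existence of M-estimators with bounded loss in single index models

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian covariates, strictly convex losses and $n/p\to\delta$, Koriyama and Bellec (2025) showed that the existence of the unregularized M-estimator is decided by one threshold $\delta_\infty$. We determine how far this extends beyond convexity, for binary responses and continuous, strictly decreasing margin losses that are bounded below. First, there may be no threshold at all. For every symmetric monotone link that grows linearly at the origin and is eventually constant with positive noise, we construct a bounded $C^\infty$ loss for which the limiting probability of existence switches between $0$ and $1$ infinitely often as $\delta$ grows. Second, we give a necessary and sufficient condition on the loss for $\delta_\infty$ to remain the threshold. Third, in logistic regression with fixed signal strength and labels flipped with known probability $\eta\uparrow1/2$, the maximum likelihood estimator needs $\delta$ of exact order $(1-2\eta)^{-2}$ to exist, although $\delta_\infty\to2$.

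## 1. Introduction

Consider i.i.d. pairs $(x_i,y_i)_{i\in[n]}$ with $x_i\sim N(0,I_p)$, $y_i\in\{-1,1\}$ and
$$\mathbb P(y_i=1\mid x_i)=\tfrac12\big(1+m(x_i^\top w)\big),$$
where $\|w\|=1$ and $m:\mathbb R\to[-1,1]$ is the link. Write $t_i(b)=y_ix_i^\top b$ for the margins. The M-estimator with loss $\ell$ *exists* if
$$L(b)=\sum_{i=1}^n\ell(t_i(b))$$
attains its infimum over $\mathbb R^p$. Throughout, "w.h.p." means with probability tending to one as $n,p\to\infty$ with $n/p\to\delta$, for fixed $\delta\in(1,\infty)$.

Let $(U,Y)$ be distributed as $(x_i^\top w,y_i)$, let $V=YU$, and let $G\sim N(0,1)$ be independent of $(U,Y)$. We always assume $0<\mathbb P(V>0)<1$. Define $\delta_\infty\in[2,\infty)$ by
$$1/\delta_\infty=\inf_{t\in\mathbb R}\mathbb E(G+tV)_+^2 .$$
For strictly convex decreasing losses satisfying mild regularity conditions, the theorem of Koriyama and Bellec (2025) gives two phases:

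- for $\delta<\delta_\infty$, w.h.p. the data are linearly separable and the M-estimator does not exist;
- for $\delta>\delta_\infty$, w.h.p. the data are not separable and the M-estimator exists.

The separability threshold goes back to Cover (1965) for random labels, to Candès and Sur (2020) for the logistic link, and to Montanari et al. (2019) for general binary links. A notable feature of the formula of Koriyama and Bellec, which also covers non-binary responses, is that it only records whether the loss is increasing, decreasing or coercive. It therefore makes sense without convexity, and one can ask whether it stays correct.

Non-convex monotone losses are common in robust binary regression (Copas, 1988; Bianco and Yohai, 1996). Croux and Haesbroeck (2003) gave a tail condition under which such an estimator exists whenever the classes overlap. Sablica et al. (2026) showed on fixed data sets that overlap need not imply existence in certain non-concave multinomial models. In high dimensions, Mei et al. (2018) studied non-convex empirical risks on a fixed ball, while Montanari and Saeed (2026) and Liu et al. (2026) studied local minima and message passing iterates. These works do not describe the set of $\delta$ for which a global minimizer exists.

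This paper has three goals:

- To construct a smooth monotone loss with infinitely many transitions between existence and non-existence.
- To characterize the monotone losses for which $\delta_\infty$ is the threshold.
- To show that $\delta_\infty$ can be wrong by an arbitrarily large factor even for a correctly specified likelihood, and to find the order of that factor.

## 2. Main Results

**Assumption 2.1.** The loss $\ell:\mathbb R\to\mathbb R$ is continuous, strictly decreasing and bounded below.

We normalize $\ell(+\infty)=0$. If $\ell$ is bounded, we also normalize $\ell(-\infty)=1$ and write $h(t)=1-\ell(-t)$.

The first theorem concerns the following links.

**Assumption 2.2.** The link $m$ is odd and nondecreasing. There are $u_0>0$ and $\eta\in(0,1/2)$ such that $m(u)=1-2\eta$ for $u\ge u_0$, and $m(u)/u$ is bounded away from $0$ and $\infty$ on $(0,u_0]$.

An example is the clipped linear probability model $m(u)=\frac12\max(-1,\min(u,1))$. The class also contains $C^\infty$ links.

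**Theorem 2.3 (Infinitely many transitions).** *Let $m$ satisfy Assumption 2.2. There exist a bounded, strictly decreasing $C^\infty$ loss and an integer $k_0$ such that, for every integer $k\ge k_0$,*
$$\mathbb P(\text{the M-estimator exists})\to\begin{cases}0&\text{if }\ 3\cdot10^k\le\log\delta\le5\cdot10^k,\\[2pt] 1&\text{if }\ 7\cdot10^k\le\log\delta\le10^{k+1}.\end{cases}$$

Neither the link nor the loss depends on $n$, $p$ or $\delta$. Thus no corrected formula for the threshold can extend the two-phase picture to all smooth monotone losses. Risk curves that are non-monotone in the sample size have been constructed before (Loog et al., 2019). To our knowledge, this is the first such example for existence in the proportional regime.

The next theorem identifies the losses to which the threshold $\delta_\infty$ does extend. It does not need Assumption 2.2.

**Theorem 2.4 (Characterization).** *Let $\ell$ satisfy Assumption 2.1.*

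1. *Suppose that $\ell$ is unbounded, or that it is bounded and*
$$\limsup_{t\to\infty}\frac{h(st)}{\ell(t)}=\infty\qquad\text{for every }s\ge1.\tag{1}$$
*Then w.h.p. the M-estimator exists if $\delta>\delta_\infty$ and does not exist if $\delta<\delta_\infty$.*
2. *In every other case there is $\delta_1>\delta_\infty$ such that, for each $\delta<\delta_1$, w.h.p. the M-estimator does not exist.*

Condition (1) is a derivative-free version of the condition of Croux and Haesbroeck (2003), and its sufficiency is essentially their observation. The new statement is the converse, which requires no regularity of the tails.

The loss in Theorem 2.3 is designed for the link. Our last theorem concerns a standard likelihood.

**Example 2.5 (Logistic regression with flipped labels; Copas, 1988).** Draw labels from the logistic model with coefficient $\kappa w$, $\kappa\ge0$, and flip each one with known probability $\eta$. With $\lambda=1-2\eta$, the link is $m(u)=\lambda\tanh(\kappa u/2)$. Up to an affine transformation, the negative log-likelihood is the bounded loss
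$$\ell_\lambda(t)=g(q(t)),\qquad q(t)=\frac1{1+e^t},\qquad g(q)=\frac{\log(1-aq)}{\log(1-a)},\qquad a=\frac{2\lambda}{1+\lambda}.$$

**Theorem 2.6 (Flipped labels).** *In Example 2.5 with $0<\lambda\le1/2$, we have $2\le\delta_\infty\le2/(1-\lambda)$. There are an absolute constant $c>0$ and a constant $C_\kappa$ depending only on $\kappa$ such that:*

1. *if $1<\delta<c\lambda^{-2}$, then w.h.p. the maximum likelihood estimator exists for none of the $2^n$ labelings of $x_1,\dots,x_n$;*
2. *if $\delta>C_\kappa\lambda^{-2}$, then w.h.p. it exists for the observed labels.*

Theorem 2.6 gives the order of the required sample size but does not assert a sharp threshold. All three theorems concern global minimizers. We do not study the nonlinear system of Koriyama and Bellec for non-convex losses.

## 3. Comparison with the Zero-One Problem

This section states the main lemmas and outlines the arguments. The proofs are in the appendices. Let
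$$N(b)=\#\{i:t_i(b)\le0\},\qquad N_*=\min_bN(b).$$
For a bounded loss, $N_*$ is the best value available at infinity.

**Lemma 3.1.** *Let $\ell$ be bounded and satisfy Assumption 2.1. Almost surely, for all labelings, every minimizer satisfies $L(b)\le N_*$, and a minimizer exists if $L(b)<N_*$ for some $b$.*

To prove non-existence we must show $L(b)>N_*$ even when $\|b\|$ is exponentially large in $n$. An estimate with an additive error $o(n)$ cannot do this. The error in the next lemma vanishes as $\|b\|\to\infty$ for fixed $n$.

**Lemma 3.2.** *Let $\ell$ be bounded and satisfy Assumption 2.1. W.h.p., for all labelings and all $b$ with $\sigma=\|b\|>1$ and $L(b)\le N_*$,*
$$\frac1n\sum_{i:\,t_i(b)>-\sigma^{1/4}}\ell(t_i(b))\le\frac{72}{\log\sigma}+h(\sigma^{1/4}).$$

Put $R_*=\mathbb P(V\le0)$ and $\Delta=(\log\delta)/\delta$.

**Lemma 3.3.** *Under Assumption 2.2 there are $c,C>0$ such that, for all large $\delta$, w.h.p.*
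$$R_*-C\Delta^{2/3}\le N_*/n\le R_*-c\delta^{-2/3}.$$

The exponent is the familiar one from cube root asymptotics (Kim and Pollard, 1990).

For Theorem 2.3 we choose a loss whose population risk equals $R_*$ at $b=0$ and at infinity along $w$, and exceeds $R_*$ at every $b\neq0$. Existence is then decided by which of these two regions overfits more. At infinity the gain is about $\delta^{-2/3}$.

Near the origin, the loss is a smoothed staircase with rapidly decreasing step heights $\varepsilon_k$. Overfitting the $k$-th step gains about $\varepsilon_k\delta^{-1/2}$. Because the link is eventually flat, using that step costs only about $\varepsilon_{k+1}$ in population risk. So the step beats infinity when
$$\varepsilon_k\delta^{-1/2}\gg\delta^{-2/3}+\varepsilon_{k+1}.$$
Each $k$ gives a bounded range of $\delta$, and these ranges have gaps between them.

The lower bound in Theorem 2.6 rests on the following inequality.

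**Lemma 3.4.** *There is an absolute constant $c_0>0$ such that, for every $\delta>1$ and $\epsilon>0$, w.h.p., for all labelings and all $b$,*
$$N_*\le\sum_{i=1}^n\Big[q(t_i(b))-c_0\delta^{-1/2}q(|t_i(b)|)\Big]+\epsilon n .$$

Since $\ell_\lambda(t)\ge q(t)-9\lambda q(|t|)$, this explains the scale $\delta\asymp\lambda^{-2}$. The proof adds to $b$ a Gaussian vector that perturbs misclassified margins more than correctly classified ones. Steering the variance of individual projections is an idea also found in Montanari and Zhou (2024). Here we need a version that is uniform over starting points and labels.

## A. Properties of the design

Let $X$ be the matrix with rows $x_i^\top$, and let $X_S$ consist of the rows in $S\subset[n]$. We write $\phi,\Phi$ for the standard normal density and distribution function. The events in the next lemma do not involve the labels.

**Lemma A.1.** *The following hold w.h.p.*

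(a) *$\|X\|_{\rm op}\le3\sqrt n$ and $\max_i|\|x_i\|^2/p-1|\le n^{-1/4}$.*

(b) *$\sqrt n\|f\|_2\le K\|f\|_1$ for all $f\in\ker X^\top$, where $K\ge1$ depends only on an upper bound for $\delta$.*

(c) *For every nonempty $S$, the $\min(|S|,p)$-th singular value of $X_S$ is at least $\sqrt n\,e^{-3n/d_S}$, where $d_S=\big||S|-p\big|+1$.*

(d) *For fixed $\alpha>0$ and some $c(\alpha)>0$, we have $\operatorname{dist}(\zeta,\operatorname{range}X_S)\ge c(\alpha)\sqrt n$ whenever $|S|\ge p+\alpha n$ and $\zeta\in\{\pm1\}^S$.*

*Proof.* Part (a) is standard. Part (b) is the theorem of Kashin (1977) and Garnaev and Gluskin (1984) for a uniformly random subspace of codimension $p$.

For (c), the case $|S|=1$ follows from (a). For $|S|\ge2$, the Chen–Dongarra bound (Halko et al., 2011, Proposition A.3) shows that the singular value is at most $x$ with probability at most $(e\sqrt n\,x/d_S)^{d_S}$. At $x=\sqrt n e^{-3n/d_S}$ this is at most $e^{-2n}$, because $(en/d_S)^{d_S}\le e^n$. Take a union bound over the $2^n$ sets.

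For (d), rotation invariance shows that $\operatorname{dist}^2(\zeta,\operatorname{range}X_S)/|S|$ has the law $\mathrm{Beta}((|S|-p)/2,\,p/2)$. For $b\ge1$, the beta function satisfies $\mathrm B(a,b)\ge2^{-a-b}/a$, as one sees by integrating over $[0,1/2]$. Hence this variable is at most $x\le1$ with probability at most $2^{n/2}x^{\alpha n/2}$. Choose $x$ small and take a union bound over the at most $3^n$ pairs $(S,\zeta)$. ∎

### A.1. Proof of Lemma 3.1

Almost surely any $p$ rows of $X$ are linearly independent. For $v\ne0$, at most $p-1$ margins vanish, so a small perturbation of $v$ makes all of these positive and preserves the other signs. Therefore
$$\#\{i:t_i(v)<0\}\ge N_*\qquad\text{for all }v\ne0.\tag{2}$$
Comparing a generic $v$ with $-v$ gives $N_*\le n/2$. The same perturbation shows that $N_*$ is attained at a vector with no zero margin.

Since $\lim_{s\to\infty}L(sb)\le N(b)$, we have $\inf L\le N_*$. If $\|b_j\|\to\infty$ and $b_j/\|b_j\|\to v$, then (2) gives $\liminf L(b_j)\ge N_*$. So if $\inf L<N_*$, minimizing sequences are bounded and the infimum is attained. ∎

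### A.2. Proof of Lemma 3.2

Write $t_i=t_i(b)$ and $d=\lceil30n/\log\sigma\rceil$, so that $e^{3n/d}\le\sigma^{0.1}$. Let $W=\{i:|t_i|\le\sigma^{1/2}\}$. If $|W|\ge p+d-1$, Lemma A.1(c) gives
$$\sqrt n\,\sigma^{0.9}\le\|X_Wb\|\le\sqrt n\,\sigma^{1/2},$$
which is false. Hence $|W|\le p+d-2$. Choose $S\subset W$ of size $\min(|W|,(p-d+1)_+)$. Then $|W\setminus S|\le2(d-1)\le60n/\log\sigma$.

By Lemma A.1(c) there is $v$ with $t_i(v)=\sigma^{1/4}$ on $S$ and $\|v\|\le\sigma^{0.35}$. By Lemma A.1(a), at most $9n\sigma^{-0.3}\le12n/\log\sigma$ indices have $|t_i(v)|>\sigma^{1/2}$. If $t_i>-\sigma^{1/4}$ and $t_i(b+v)\le0$, then $i$ is one of these indices or lies in $W\setminus S$. With $k=\#\{i:t_i\le-\sigma^{1/4}\}$, it follows that
$$N_*\le N(b+v)\le k+72n/\log\sigma .$$
These $k$ observations contribute at least $k-nh(\sigma^{1/4})$ to $L(b)$. Subtracting their contribution from $L(b)\le N_*$ gives the claim. ∎

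## B. Infinitely many transitions: Theorem 2.3

In this appendix Assumption 2.2 holds. The constants $c,C>0$ may depend on the link and on the loss constructed below, but not on $\delta$ or $k$.

### B.1. Margin distributions and proof of Lemma 3.3

For a unit vector $v$ at angle $\theta\in[0,\pi]$ from $w$, let $\hat F_v$ be the empirical distribution function of its margins. The population version $F_\theta$ is the distribution function of $V_\theta=YZ$, where $Z=U\cos\theta+G\sin\theta$.

Since $m$ is odd, $F_\theta(\tau)=\mathbb E[(1+m(U))\mathbf 1\{Z\le\tau\}]$. Thus $V_\theta$ has a density between $2\eta\phi$ and $2\phi$. As $Z$ and $U$ have the same law and $m$ is nondecreasing,
$$F_\theta(\tau)-F_0(\tau)=\mathbb E\big[(m(U)-m(\tau))(\mathbf 1\{Z\le\tau\}-\mathbf 1\{U\le\tau\})\big]\ge0.\tag{3}$$
At $\tau=0$ we have
$$c\theta^2\le F_\theta(0)-R_*\le C\theta^2.\tag{4}$$
The upper bound follows from $|m(u)|\le C|u|$ and $\mathbb E[|U|;UZ<0]=(1-\cos\theta)\phi(0)$. For the lower bound, restrict the nonnegative integrand in (3) to $\{\theta\le U\le2\theta,\ G\le-2\}$. On this event $Z\le0$ and $m(U)\ge c\theta$.

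**Lemma B.1.** *For $\delta\ge3$, w.h.p., for all unit vectors $v$ and all $\tau$,*
$$|\hat F_v(\tau)-F_\theta(\tau)|\le C\Big(\sqrt{\Delta\min(\theta,e^{-\tau^2/2})}+\Delta\Big).$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) and Sauer's lemma. For a class of VC dimension $O(p)$, they give w.h.p. $|P_n(E)-P(E)|\le C(\sqrt{P(E)\Delta}+\Delta)$ for all sets $E$ in the class.

Apply this first to affine halfspaces, for the sample $(y_ix_i)$. Either $\{V_\theta\le\tau\}$ or its complement has probability at most $e^{-\tau^2/2}$, which gives one bound.

Apply it next to the two set differences of $\{z:z^\top v\le\tau\}$ and $\{z:z^\top w\le\tau\}$. Their probabilities are at most $2\,\mathbb P(\tau\text{ lies between }U\text{ and }Z)$. For $\theta\le\pi/2$ this is at most $C\theta$, because $U+Z$ has bounded density and is independent of $U-Z$, whose variance is at most $\theta^2$. For larger $\theta$ the bound $C\theta$ is trivial. Finally, $\sup_\tau|\hat F_w-F_0|\le\Delta$ w.h.p. by the Glivenko–Cantelli theorem. ∎

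The next lemma is a localized form of the classical Hebb rule.

**Lemma B.2.** *Fix $\theta\in(0,\pi/2)$ and a Borel set $E$ with $\pi_E=\mathbb P(V\in E)>0$. There is a data-dependent unit vector whose empirical margin distribution converges weakly, in probability, to the law of*
$$V\cos\theta+\big(G+(\pi_E\delta)^{-1/2}\mathbf 1\{V\in E\}\big)\sin\theta .$$

*Proof.* The vectors $z_i=y_i(I-ww^\top)x_i$ are i.i.d. standard Gaussian in $w^\perp$ and independent of the variables $V_i=t_i(w)$. Let $\bar z$ be their mean over $S=\{i:V_i\in E\}$, and let $u=\bar z/\|\bar z\|$. Then $\|\bar z\|^2\to1/(\pi_E\delta)$ in probability.

Condition on $(V_i)$ and $\bar z$. The numbers $z_i^\top u$ are jointly distributed as $g_i$ for $i\notin S$ and $\|\bar z\|+g_i-\bar g$ for $i\in S$. Here the $g_i$ are i.i.d. $N(0,1)$ and $\bar g$ is their mean over $S$. The law of large numbers gives the claim for $w\cos\theta+u\sin\theta$. ∎

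*Proof of Lemma 3.3.* By (4) and Lemma B.1, every unit vector satisfies
$$\hat F_v(0)\ge R_*+c\theta^2-C(\sqrt{\theta\Delta}+\Delta)\ge R_*-C\Delta^{2/3}.$$

For the upper bound, apply Lemma B.2 with $\theta=\gamma\delta^{-1/3}$ and $E=[-\theta,\theta]$. Then $\pi_E\asymp\theta$, and $x=(\pi_E\delta)^{-1/2}\le1$ for large $\delta$. Since $|V\cot\theta|\le1$ when $V\in E$, the limiting error rate is
$$F_\theta(0)-\mathbb P(V\in E,\ -x<G+V\cot\theta\le0)\le R_*+C\theta^2-\phi(2)\pi_Ex .$$
The right side is at most $R_*+(C\gamma^2-c\sqrt\gamma)\delta^{-2/3}$. Take $\gamma$ to be a small constant. ∎

### B.2. Construction of the loss

Let $\varepsilon_k=\exp(-10^k)$ and $s_k=10^{-k^2}$. Let $H$ be smooth and nondecreasing, equal to $0$ on $[0,2u_0]$ and to $1$ on $[3u_0,\infty)$. For $t\ge0$ set
$$\psi(t)=c_\psi\Big(\int_0^te^{-x-1/x}\,dx+\sum_{k\ge1}\varepsilon_kH(t/s_k)\Big),$$
with $c_\psi$ chosen so that $\psi(\infty)=1$. Since $\sum_k\varepsilon_ks_k^{-j}<\infty$ for every $j$, the function $\psi$ is smooth and all its derivatives vanish at $0$. It is strictly increasing, $1-\psi(t)\le Ce^{-t}$, and $\psi(t)\ge ce^{-3/t}$ for small $t$. For large $k$,
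$$\psi(2u_0s_k)\le C\varepsilon_{k+1},\qquad\psi(3u_0s_k)-\psi(2u_0s_k)\ge c\varepsilon_k.\tag{5}$$

Let $\chi:\mathbb R\to[0,1)$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $1-\chi(t)=(\log t)^{-1/2}$ for large $t$. Put $\nu(u)=(1-|m(u)|)/2\ge\eta$, so that $R_*=\mathbb E\nu(U)\in(\eta,1/2)$. For a constant $T\ge1$ chosen below, define
$$\ell(t)=R_*+A\big(\mathbf 1\{t\le0\}-\eta\big)\psi(|t|)-B\chi(t/T),\qquad A=\frac{1-R_*}{1-\eta},\quad B=\frac{R_*-\eta}{1-\eta}.\tag{6}$$
This loss is $C^\infty$ and strictly decreasing, with $\ell(-\infty)=1$, $\ell(0)=R_*$ and $\ell(+\infty)=0$. Hence $\mu(d\tau)=-\ell'(\tau)d\tau$ is a probability measure, and for $\rho>0$ and $\|v\|=1$,
$$\frac{L(\rho v)}n=\int\hat F_v(\tau/\rho)\,\mu(d\tau).\tag{7}$$

The population risk $R(\rho)=\mathbb E\ell(\rho V)$ satisfies $R(\rho)-R_*=I(\rho)-J(\rho/T)$, where
$$I(\rho)=A\,\mathbb E[(\nu(U)-\eta)\psi(\rho|U|)],\qquad J(\rho)=B\,\mathbb E[(1-\nu(U))\chi(\rho|U|)].$$
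Both functions are continuous and nondecreasing, with the common limit $A(R_*-\eta)=B(1-R_*)$. We compare them at both ends.

- For large $\rho$, we have $I(\infty)-I(\rho)\le C/\rho$ and $J(\infty)-J(\rho)\ge c(\log\rho)^{-1/2}$. So $I>J$ on some interval $[\rho_1,\infty)$.
- Choose $u_1>0$ with $\nu-\eta\ge c$ on $[u_1,2u_1]$. Then $I(\rho)\ge c\psi(u_1\rho)$, whereas $J(\rho)\le e^{-1/(2\rho^2)}$. So $J\le I/2$ on some interval $(0,\rho_0]$ with $\rho_0<\rho_1$.

Fix $T$ so large that $J(\rho_1/T)\le I(\rho_0)/2$. By monotonicity,
$$R(\rho)>R_*\ \text{ for all }\rho>0,\qquad R(\rho)\ge R_*+c\psi(u_1\rho)\ \text{ for }\rho\le\rho_1.\tag{8}$$

**Lemma B.3.** *There is $\rho_2$, independent of $\delta$, such that w.h.p. $L(b)\le N_*$ implies $\|b\|\le\rho_2$.*

*Proof.* Suppose $L(b)\le N_*\le n/2$ and $\sigma=\|b\|$ is so large that $\ell(-\sigma^{1/4})\ge3/4$. Then at most $2n/3$ margins are at most $-\sigma^{1/4}$. By Lemma A.1(a), at most $9n/64$ margins exceed $8\sigma$. Lemma 3.2 therefore gives
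$$\tfrac16\ell(8\sigma)\le72/\log\sigma+h(\sigma^{1/4}).$$
But $\ell(8\sigma)\ge c(\log\sigma)^{-1/2}$ for large $\sigma$, and $h(t)\le Ce^{-t}$. Hence $\sigma$ is bounded. ∎

### B.3. Non-existence

Let $3\cdot10^k\le\log\delta\le5\cdot10^k$ with $k$ large, so that $\delta^{-1/3}\le\varepsilon_k\le\delta^{-1/5}$. By Lemmas 3.1 and B.3, it suffices to show that w.h.p. $L(b)>N_*$ whenever $\rho=\|b\|\le\rho_2$. For $b=0$ this follows from $\ell(0)=R_*$ and Lemma 3.3. Put $r_k=3u_0s_k/u_1$.

*Case $r_k\le\rho\le\rho_2$.* By (5), (8) and continuity of $R$, we have $R(\rho)\ge R_*+c\varepsilon_k$. By (3), (7) and Lemma B.1,
$$L(b)/n\ge R_*+c\delta^{-1/3}-C\sqrt\Delta>R_*>N_*/n.$$

*Case $0<\rho\le r_k$.* Let $t=2u_0s_{k-1}$. By (5), $\mu([-t,t])=A\psi(t)\le C\varepsilon_k$. Also $t/r_k\ge c\,10^{2k-1}$. Therefore
$$\int e^{-\tau^2/(4\rho^2)}\mu(d\tau)\le C\varepsilon_k+e^{-t^2/(4r_k^2)}\le C\varepsilon_k .$$
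Now (3), (7), (8) and Lemma B.1 give
$$L(b)/n\ge R_*-C(\varepsilon_k\sqrt\Delta+\Delta)\ge R_*-C\delta^{-7/10}\sqrt{\log\delta}.$$
Since $7/10>2/3$, this exceeds $N_*/n$ by Lemma 3.3.

### B.4. Existence

Let $7\cdot10^k\le\log\delta\le10^{k+1}$ with $k$ large, so that $\varepsilon_k\ge\delta^{-1/7}$ and $\varepsilon_{k+1}\le\delta^{-1}$. Take $v$ from Lemma B.2 with $E=\mathbb R$ and $\theta=1/\log\delta$. With $x=\delta^{-1/2}\sin\theta$, the quantity $L(s_kv)/n$ converges in probability to
$$\mathbb E\ell(s_k(V_\theta+x))=\mathbb E\ell(s_kV_\theta)-\int\big[F_\theta(\tau/s_k)-F_\theta(\tau/s_k-x)\big]\mu(d\tau).\tag{9}$$
By (5), $\mu([2u_0s_k,3u_0s_k])\ge c\varepsilon_k$. The density of $V_\theta$ is at least $2\eta\phi$, so the integral is at least $c\varepsilon_kx$.

For the first term, (6) gives
$$\mathbb E\ell(s_kV_\theta)-R_*\le A\,\mathbb E\big[(\mathbf 1\{YZ\le0\}-\eta)\psi(s_k|Z|)\big].$$
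On the event $\{U\operatorname{sign}Z\ge u_0\}$ we have $\mathbb P(YZ\le0\mid U,G)=\eta$, so this event contributes zero. On its complement, either $|Z|\le2u_0$ or $|U-Z|>u_0$. Hence
$$\mathbb E\ell(s_kV_\theta)-R_*\le\psi(2u_0s_k)+e^{-u_0^2/(2\theta^2)}\le C/\delta .$$
So (9) is at most $R_*-c\delta^{-9/14}/\log\delta$. Since $9/14<2/3$, Lemma 3.3 gives $L(s_kv)<N_*$ w.h.p. By Lemma 3.1 the M-estimator exists. This completes the proof of Theorem 2.3. ∎

## C. Characterization of the losses: Theorem 2.4

The separability transition recalled in Section 1, together with (2), says that w.h.p. $N_*=0$ if $\delta<\delta_\infty$ and $N_*\ge1$ if $\delta>\delta_\infty$.

*Proof of part 1.* If $N_*=0$, then $\inf L=0$ and the infimum is not attained. Suppose $N_*\ge1$. If $\ell$ is unbounded, (2) shows that $L$ is coercive.

If $\ell$ is bounded, choose $v$ with $N(v)=N_*$ and $\min_i|t_i(v)|=1$, and let $s=\max_i|t_i(v)|$. For $t>0$,
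$$L(tv)\le N_*-h(st)+n\ell(t).$$
By (1) this is less than $N_*$ for some $t$, and Lemma 3.1 applies. ∎

For the converse we use a dual certificate of the kind familiar from compressed sensing (Candès and Tao, 2005).

**Lemma C.1.** *On the event of Lemma A.1(b), suppose $|S|\le\alpha n$ and $K\sqrt\alpha\le1/2$. Then some $v$ has $t_i(v)=1$ on $S$ and $|t_i(v)|\le2K\sqrt\alpha$ off $S$.*

*Proof.* Let $\mathcal N=\{f:\sum_if_iy_ix_i=0\}$. For $f\in\mathcal N$ we have $\|f_S\|_1\le\sqrt{\alpha n}\|f\|_2\le K\sqrt\alpha\|f\|_1$, and hence $\|f_S\|_1\le2K\sqrt\alpha\|f_{S^c}\|_1$. So $f_{S^c}\mapsto-\sum_{i\in S}f_i$ is a well-defined functional of norm at most $2K\sqrt\alpha$ on a subspace of $\ell_1(S^c)$.

By the Hahn–Banach theorem, it is represented by a vector $u$ with $\|u\|_\infty\le2K\sqrt\alpha$. The vector equal to $1$ on $S$ and to $u$ on $S^c$ is orthogonal to $\mathcal N$. It is therefore the margin vector of some $v$. ∎

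*Proof of part 2.* Since (1) fails, there are $s\ge1$ and $D<\infty$ with $h(st)\le D\ell(t)$ for all $t\ge0$. Take $K$ valid for $\delta\le2\delta_\infty$, and put $\alpha=(4Ks)^{-2}$ and $M=\lfloor\alpha n\rfloor$.

For any $\delta'\in(1,\delta_\infty)$, the first $\min(n,\lfloor\delta'p\rfloor)$ observations are separable w.h.p. Hence $N_*/n\le(1-\delta_\infty/\delta)_++o_P(1)$. So there is $\delta_1\in(\delta_\infty,2\delta_\infty)$ such that, for $\delta<\delta_1$, w.h.p.
$$(D+1)N_*<\ell(0)M.$$

Suppose $L(b)\le N_*$. Then $\ell(0)N(b)\le N_*$, so $(D+1)N(b)<M$. Let $S$ index the $M$ smallest margins of $b$, and let $\tau$ be the largest of them. As $N(b)<M$, we have $\tau>0$.

Take $v$ from Lemma C.1. The margins of $b+s\tau v$ are at least $\tau/2$ off $S$ and equal $t_i(b)+s\tau$ on $S$. Thus
$$N_*\le k:=\#\{i:t_i(b)\le-s\tau\}\le N(b).$$
Keeping only the terms of $L(b)$ indexed by $S$,
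$$L(b)\ge k(1-h(s\tau))+(M-k)\ell(\tau)\ge k+\big(M-(D+1)k\big)\ell(\tau)>N_*.$$
This is a contradiction, so by Lemma 3.1 there is no minimizer. ∎

## D. Flipped labels: Theorem 2.6

For $\lambda\le1/2$ we have $4\lambda/3\le a\le\min(2\lambda,2/3)$ and $a\le-\log(1-a)\le3a$. Therefore
$$4\lambda/9\le g''\le18\lambda\quad\text{on }[0,1].\tag{10}$$
As $g(0)=0$ and $g(1)=1$, we get $g(q)\ge q-9\lambda q(1-q)$, and so
$$\ell_\lambda(t)\ge q(t)-9\lambda q(|t|).\tag{11}$$

### D.1. Proof of Lemma 3.4

Put $\beta=1/(2\sqrt\delta)$ and $\sigma_\pm=((1\pm\beta)^2+1/4)^{1/2}$. For $\zeta\in\{\pm1\}^n$, define
$$Q_\zeta=I_p+\frac\beta p\sum_{j=1}^n\zeta_j(x_jx_j^\top-I_p),\qquad D_\zeta(X)=\sum_{i=1}^n\Big|\frac{\|Q_\zeta x_i\|}{\sqrt p}-\sigma_{\zeta_i}\Big| .$$

**Step 1: $\max_\zeta D_\zeta=o_P(n)$.** Fix $\zeta$ and $i$. Let $u=x_i/\|x_i\|$, and write $x_j=g_ju+x_j^\perp$ for $j\ne i$. Then
$$Q_\zeta u=\Big(1+\beta\zeta_i\frac{\|x_i\|^2-1}p+\frac\beta p\sum_{j\ne i}\zeta_j(g_j^2-1)\Big)u+\frac\beta p\sum_{j\ne i}\zeta_jg_jx_j^\perp .$$
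The coefficient of $u$ tends to $1+\beta\zeta_i$. Given $x_i$ and the $g_j$, the last term is an isotropic Gaussian vector in $u^\perp$, and its norm tends to $\beta\sqrt\delta=1/2$. Both limits hold in $L^2$, uniformly in $\zeta$ and $i$. Hence $\max_\zeta\mathbb ED_\zeta=o(n)$.

On the convex set $\mathcal K=\{\|X\|_{\rm op}\le3\sqrt n\}$,
$$\|Q_\zeta\|_{\rm op}\le C_\delta,\qquad\|Q_\zeta(X)-Q_\zeta(X')\|_F\le C_\delta n^{-1/2}\|X-X'\|_F .$$
So $X\mapsto XQ_\zeta$ is $C_\delta$-Lipschitz on $\mathcal K$ in Frobenius norm. By the Cauchy–Schwarz inequality, so is $D_\zeta$, after enlarging $C_\delta$.

Compose $D_\zeta$ with the metric projection onto $\mathcal K$. The result is $C_\delta$-Lipschitz everywhere, and its median is $o(n)$ uniformly in $\zeta$, since $X\in\mathcal K$ w.h.p. By Gaussian concentration, it exceeds $\epsilon n$ with probability at most $\exp(-c_\delta\epsilon^2n^2)$ for large $n$. A union bound over $\zeta$ finishes the step.

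**Step 2: a perturbation with unequal variances.** Let $\gamma=(\sigma_+/\sigma_-)^{1/2}$, so that $\gamma^4\ge1+3\beta$. Define $\xi(t)=\Phi(-\gamma t)$ for $t>0$ and $\xi(t)=\Phi(-t/\gamma)$ for $t\le0$.

Given the labels and $b$, set $\zeta_i=-1$ if $t_i(b)>0$ and $\zeta_i=1$ otherwise. Let $z\sim N(0,I_p)$ be independent of the data. Then
$$N_*\le\mathbb E_zN\big(\sqrt{\sigma_+\sigma_-}\,b+Q_\zeta z/\sqrt p\big)\le\sum_i\xi(t_i(b))+C\max_\zeta D_\zeta.\tag{12}$$
Here we used that $|\mathbb P(x+sG\le0)-\mathbb P(x+s'G\le0)|\le C|s-s'|$ for all $x\in\mathbb R$, $s\ge0$ and $s'\ge1/2$.

**Step 3: smoothing.** The constants in this step are absolute. The function $x\mapsto e^{x^2/2}\Phi(-x)$ is decreasing, and $\gamma^2-1\ge1-\gamma^{-2}\ge c\beta$. Treating $t\ge1$, $t\le-1$ and $|t|<1$ separately gives
$$\xi(t)\le\Phi(-t)-c\beta\,\Phi(-|t|)\mathbf 1\{|t|\ge1\}.$$
We have $\mathbb E\Phi(-x-G)=\Phi(-x/\sqrt2)$. The probability densities proportional to $t\mapsto\Phi(-t)\phi(t-x)$ form an exponential family in $x$, so their mass on $[1,\infty)$ increases with $x$. Hence
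$$\mathbb E\big[\Phi(-|x+G|)\mathbf 1\{|x+G|\ge1\}\big]\ge c\,\Phi(-|x|/\sqrt2)$$
for $x\ge0$, and by symmetry for all $x$. It follows that
$$\mathbb E\xi(x+G)\le\Phi(-x/\sqrt2)-c\beta\,\Phi(-|x|/\sqrt2).\tag{13}$$

The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). That is, there is a random variable $r>0$ with $q(t)=\mathbb E\Phi(-t/r)$ for all $t$. Since (12) holds for every vector, we may apply it to $\sqrt2\,b/r+z'/\sqrt p$, where $z'\sim N(0,I_p)$ and $r$ are independent of each other and of the data.

Given $r$, the $i$-th margin of this vector has the law $N(\sqrt2\,t_i(b)/r,\ \|x_i\|^2/p)$. By Lemma A.1(a), replacing the variance by $1$ changes this law by $o(1)$ in total variation, uniformly in $i$ and in the mean. Average over $z'$ using (13), and then over $r$. This gives the lemma. ∎

### D.2. Minimizers are bounded

**Lemma D.1.** *Fix $\lambda\in(0,1/2]$ and $\delta>1$. There is $C_1$ such that w.h.p., for all labelings, every minimizer for the loss $\ell=\ell_\lambda$ has norm at most $C_1$.*

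*Proof.* Constants may depend on $\lambda$ and $\delta$. Differentiation gives
$$\ell'=-g'(q)\,q(1-q),\qquad\ell''=q(1-q)\big[g''(q)q(1-q)+g'(q)(1-2q)\big].$$
Since $g'\asymp1$, we obtain $-\ell'(t)\asymp e^{-|t|}$, $|\ell''|\le C|\ell'|$, and $\ell(t)\asymp h(t)\asymp e^{-t}$ for $t\ge0$. There is also $t_0>0$ with $\ell''\le\ell'/2<0$ on $(-\infty,-t_0]$.

Let $b$ be a minimizer and suppose that $\sigma=\|b\|$ exceeds a large constant. Write $t_i=t_i(b)$, $f_i=-\ell'(t_i)>0$ and $\bar f=n^{-1}\sum_if_i$. Stationarity gives $\sum_if_iy_ix_i=0$, so Lemma A.1(b) yields
$$\sum_{i\in S}f_i\le K\sqrt{n|S|}\,\bar f\qquad\text{for all }S.\tag{14}$$
By Lemmas 3.1 and 3.2, both $\bar f$ and the fraction of margins in $(-t_0,0]$ are at most $C/\log\sigma$.

*Many observations have negative curvature.* The inequality $L(b)\le N_*\le N(b)$ gives $\sum_{t_i>0}\ell(t_i)\le\sum_{t_i\le0}h(|t_i|)$. Hence $\sum_{t_i\le0}f_i\ge3c_1n\bar f$ for a constant $c_1>0$. By (14), margins in $(-t_0,0]$ contribute at most $c_1n\bar f$ to this sum when $\sigma$ is large. So do the indices with $f_i<c_1\bar f$. By (14) again,
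$$J=\{i:t_i\le-t_0,\ f_i\ge c_1\bar f\}\quad\text{satisfies}\quad|J|\ge(c_1/K)^2n.$$
Fix a constant $\alpha>0$ so small that $M=\lceil\alpha n\rceil$ satisfies $4M\le(c_1/K)^2n$ and $2M\le p$ for large $n$.

*Nearly $p$ other observations must compensate.* For a constant $\omega\in(0,c_1)$, let $P=\{i:t_i>-t_0,\ f_i\ge\omega\bar f\}$. Suppose $|P|\le p-2M$, and choose $J'\subset J$ of size $M$. By Lemma A.1(c), there is $v$ with $\|v\|\le e^{3/\alpha}$ whose margins are $0$ on $P$ and $1$ on $J'$. Every other index has $\ell''(t_i)<0$ or $f_i<\omega\bar f$. Thus
$$v^\top\nabla^2L(b)v\le-\tfrac12c_1\bar fM+C\omega\bar f\cdot9ne^{6/\alpha}.$$
Fix $\omega$ so small that this is negative. That is impossible at a minimizer, so $|P|>p-2M$.

*Too many margins have nearly the same magnitude.* The set $P\cup J$ has more than $p+2M$ elements. Fewer than $M$ of them have $f_i>(n/M)\bar f$. Removing those leaves a set $S$ with $|S|\ge p+\alpha n$ on which $f_i\asymp\bar f$. With $\Lambda=\log(1/\bar f)$, we have $|t_i|=\Lambda+O(1)$ on $S$.

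Thus $X_Sb/\Lambda$ lies within $C\sqrt n/\Lambda$ of a sign vector. Lemma A.1(d) forces $\Lambda\le C$. This contradicts $\bar f\le C/\log\sigma$ when $\sigma$ is large. ∎

### D.3. Proof of Theorem 2.6

The density of $V$ is at least $(1-\lambda)\phi$, so $\mathbb E(G+tV)_+^2\ge(1-\lambda)(1+t^2)/2$. Together with the value $1/2$ at $t=0$, this gives the bounds on $\delta_\infty$.

*Part 1.* Let $\delta<(c_0/9)^2\lambda^{-2}$, and suppose that $b$ is a minimizer for some labeling. By Lemmas D.1 and A.1(a), at least half of its margins satisfy $|t_i(b)|\le5C_1$. Lemma 3.4 and (11) give
$$L(b)-N_*\ge\big(c_0\delta^{-1/2}-9\lambda\big)\frac n2\,q(5C_1)-\epsilon n .$$
For a small enough fixed $\epsilon$ this is positive, which contradicts Lemma 3.1.

*Part 2.* Condition on $U$. Let $\nu=(1-|m(U)|)/2$ and $q_U=q(\kappa|U|)$. The conditional risk of $\kappa w$ is $\Gamma(q_U)$, where
$$\Gamma(x)=(1-\nu)g(x)+\nu g(1-x).$$
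The likelihood is correctly specified, so $q_U$ minimizes $\Gamma$ on $[0,1]$. By (10), $\Gamma''\ge4\lambda/9$. Also $\Gamma(0)=\nu$ and $\mathbb E\nu=R_*$. Therefore
$$\mathbb E\ell_\lambda(\kappa V)\le R_*-\tfrac{2\lambda}9\,\mathbb Eq_U^2 .$$

The proof of (3) uses only that $m$ is odd and nondecreasing, so every halfspace through the origin has population error at least $R_*$. The uniform deviation of empirical from population probabilities over a class of VC dimension $p$ is w.h.p. at most $C\sqrt{p/n}$, with $C$ absolute (Boucheron et al., 2005, Section 3). Hence $N_*/n\ge R_*-C\delta^{-1/2}$ w.h.p.

If $\delta>C_\kappa\lambda^{-2}$ with $C_\kappa$ large enough, the law of large numbers now gives $L(\kappa w)<N_*$ w.h.p. Lemma 3.1 completes the proof. ∎
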